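# A sharp lower bound for every batch order in mini-batch gradient descent with bounded steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the linear scaling rule, the mean iterate of random reshuffling for least squares agrees with full-batch gradient descent to first order in the step size. We show that this agreement cannot be upgraded to a comparison of errors, whatever the batch order. Consider noiseless problems whose mini-batch covariances have norm at most one, with step sizes in $[0,2]$. For each $N$, we construct a six-dimensional problem on which every sequence of $N$ mini-batch steps leaves training error $\Omega(N^{-4})$, even if the batches and step sizes are chosen with knowledge of the solution. Full-batch gradient descent reaches that error in $O(\log N)$ steps. The exponent is sharp: for smooth targets and a fixed number of batches, random reshuffling with a warm-up attains it. A related obstruction affects generalization with i.i.d. data. We give an ill-conditioned, noiseless Gaussian mixture model with $p/n$ tending to a small constant. In this model, with a small constant step size and $\Theta(\log n)$ epochs, the risk of the mean iterate is $\Omega(n)$ times the full-batch risk, for any number of batches $B\ge2$.

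## 1 Introduction

Mini-batch training is commonly tuned by the linear scaling rule, which replaces one full-batch step of size $\alpha$ by $B$ mini-batch steps of size $\alpha/B$. Lok, Sonthalia and Rebrova [LSR24] analyzed this rule for least squares with random reshuffling. They showed that the mean iterate follows the full-batch recursion, with the sample covariance $\mathbf W$ replaced by a matrix $\mathbf Z=\mathbf W+O(\alpha)$. For fixed dimension and $n\to\infty$, the two matrices share eigenvectors, so batching changes only the eigenvalues.

**Question.** Can mini-batch gradient descent always achieve an error comparable to that of full-batch gradient descent, perhaps with a better order or step size schedule?

We show that it cannot. When the mini-batch covariances do not commute, fitting a direction with a large eigenvalue deposits some error in a direction with a small eigenvalue, where it stays for a long time. Full-batch gradient descent never moves error between eigendirections.

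**Main difficulty.** The deposited error can have either sign, and it has mean zero under sampling with replacement. A well-chosen order might therefore cancel it. We rule this out with an indefinite quadratic form that gains a positive term at every step, whichever batch is used.

**Contributions.** All results concern noiseless responses. The first two assume that the mini-batch covariances have norm at most one.

- **A lower bound for every order.** For each $N$, a single problem forces training error $\Omega(N^{-4})$ on all sequences of $N$ steps with sizes in $[0,2]$, while full-batch gradient descent converges geometrically at an absolute rate (Theorem 3.1).

- **Sharp rates for random reshuffling.** Assume a source condition of order $r>1/2$, $r\ne3/2$, and steps of size at most $1/B$ that are constant within epochs. The best worst-case training error of the mean iterate after $K$ epochs is of order $K^{-2r-1}+B^{-2}K^{-4}$. For non-increasing schedules it is of order $K^{-2r-1}+B^{-2}K^{-2}$ (Theorem 3.2). For fixed $B$ and $r>3/2$, reshuffling with a warm-up is rate-optimal among all orders (Corollary 3.3).

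- **A separation for i.i.d. data.** In an explicit model in the proportional regime, full-batch gradient descent reaches generalization error $O(n^{-2})$ in $O(\log n)$ steps. Random reshuffling needs $\Omega(\sqrt n)$ epochs under every per-epoch schedule bounded by a small constant (Theorem 3.4).

### 1.1 Related works

**Mean dynamics.** The second-order term responsible for our examples is the implicit regularizer found by Smith et al. [SDBD21], and it appears exactly in the matrix $\mathbf Z$ of [LSR24]. We determine its worst-case cost over many epochs.

**Lower bounds for shuffling.** Lower bounds for random orders go back to [SS20]. The closest results to Theorem 3.1 are those of Rajput, Lee and Papailiopoulos [RLP22] and Cha, Lee and Yun [CLY23], which cover arbitrary permutations. They assume a constant step size and use component losses with different minimizers. Our batches share a minimizer, the step sizes can vary freely within $[0,2]$, and the order need not consist of permutations. Recent work on large steps [Liu26, CZ26] treats general smooth convex losses, and [DABR26] compares orders on isotropic Gaussian data.

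**Saturation.** A method saturates if its rate stops improving as the target becomes smoother. Ridge regression saturates, while full-batch gradient descent does not [EHN96]. Under independent sampling, saturation appears in the upper bounds of [JL19], and [BBG20] proves lower bounds for constant steps in terms of the regularity of the features. Jin, Zhou and Zou [JZZ21] exclude saturation for small steps when the rows are orthogonal. These works attribute the effect to sampling randomness. We show that it persists for deterministic orders, and also after averaging over all permutations.

**Warm-up.** Goyal et al. [G+17] used a warm-up together with linear scaling. The explanations in [L+25, AIL25] rely on curvature that changes during training, whereas our losses are quadratic.

**Signed second-order terms.** The idea that a second-order term of fixed sign cannot be cancelled is familiar from splitting methods [Suz91] and control theory [BM18]. Our proof applies this idea, but uses no results from those works.

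## 2 Model

Let $\mathbf y=\mathbf X\boldsymbol\beta_*$ with $\mathbf X\in\mathbb R^{n\times p}$. Partition the rows into $B\ge2$ fixed mini-batches $\mathbf X_1,\dots,\mathbf X_B$ of equal size, and put
$$\mathbf W_b=\tfrac Bn\mathbf X_b^\top\mathbf X_b,\qquad \mathbf W=\tfrac1B\sum_b\mathbf W_b .$$
Any positive semidefinite matrices $\mathbf W_b$ arise in this way, with $\mathbf X_b=\sqrt p\,\mathbf W_b^{1/2}$. The *training error* and the *generalization error* are
$$L(\boldsymbol\beta)=\|\boldsymbol\beta-\boldsymbol\beta_*\|_{\mathbf W}^2,\qquad R(\boldsymbol\beta)=\|\boldsymbol\beta-\boldsymbol\beta_*\|_\Sigma^2,$$
where $\Sigma$ is the second moment matrix of a fresh feature vector.

A *run* of length $N$ is any sequence of batches $b_j\in[B]$ and step sizes $h_j\in[0,2]$. Its output $\boldsymbol\beta^{\rm run}$ is given by
$$\boldsymbol\beta^{\rm run}-\boldsymbol\beta_*=(\mathbf I-h_N\mathbf W_{b_N})\cdots(\mathbf I-h_1\mathbf W_{b_1})(\boldsymbol\beta_0-\boldsymbol\beta_*).$$

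*Random reshuffling* with schedule $(\alpha_1,\dots,\alpha_K)$ visits the batches in an independent uniformly random order in each epoch, with step size $\alpha_k/B$ in epoch $k$. We write $\boldsymbol\beta_K$ for its output and $\bar{\boldsymbol\beta}_K$ for the mean over the permutations. Full-batch gradient descent with step size $\alpha$ satisfies $\boldsymbol\beta^{\rm full}_K-\boldsymbol\beta_*=(\mathbf I-\alpha\mathbf W)^K(\boldsymbol\beta_0-\boldsymbol\beta_*)$.

Let $\mathcal P_r$ be the class of problems with $B$ batches, of any size and dimension, such that
$$\max_b\|\mathbf W_b\|\le1,\qquad \boldsymbol\beta_0-\boldsymbol\beta_*=\mathbf W^r\mathbf v\ \text{ for some }\|\mathbf v\|\le1 .$$
On $\mathcal P_r$, full-batch gradient descent with $\alpha=1$ has training error $O(K^{-2r-1})$ for every $r$. So does the mean iterate under sampling with replacement, which is a time-changed full-batch iterate [LSR24].

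**Outline.** Section 3 states the results and Section 4 discusses their scope. The proofs are in the appendices.

## 3 Analysis of mini-batch gradient descent

### 3.1 Training error for an arbitrary order

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. For every $B\ge2$ and $\bar T\ge1$, there is a problem with $p=6$, $\max_b\|\mathbf W_b\|\le1$ and $\|\boldsymbol\beta_0-\boldsymbol\beta_*\|=1$ such that:*

*(i) The initial error lies in the span of the eigenvectors of $\mathbf W$ with eigenvalue at least $1/20$. In particular, $L(\boldsymbol\beta_K^{\rm full})\le e^{-K/10}$ for $\alpha=1$.*

*(ii) Every run of any length $N\ge1$ with $\sum_jh_j\le\bar T$ satisfies*
$$L(\boldsymbol\beta^{\rm run})\ge\frac{c}{N^2\bar T^2}.$$

Taking $\bar T=2N$ gives the bound $\Omega(N^{-4})$ for all runs of length at most $N$. The problem is fixed before the run is chosen. The theorem therefore covers greedy orders, importance sampling, and line searches restricted to $[0,2]$.

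In terms of work, for each small $\varepsilon$ there is a problem on which full-batch gradient descent reaches error $\varepsilon$ with $O(B\log(1/\varepsilon))$ batch gradients, while every run needs $\Omega(\varepsilon^{-1/4})$. The proof is in Appendix A.

**Remark (Non-commutativity is necessary).** If the $\mathbf W_b$ commute and $\alpha\le1$, an epoch multiplies each common eigendirection by a number in $[0,e^{-\alpha\lambda}]$, where $\lambda$ is the corresponding eigenvalue of $\mathbf W$. Reshuffling then has the full-batch rate for every $r$. The effect therefore disappears in the fixed-$p$ limit of [LSR24], where all $\mathbf W_b\to\Sigma$.

### 3.2 Training error with random reshuffling

**Theorem 3.2.** *Let $r>1/2$, $r\ne3/2$, $B\ge2$ and $K\ge1$. The following hold with constants depending only on $r$.*

*(i) Over all schedules in $[0,1]^K$,*
$$\inf_{(\alpha_k)}\ \sup_{\mathcal P_r}L(\bar{\boldsymbol\beta}_K)\asymp K^{-2r-1}+B^{-2}K^{-4}.$$

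*(ii) Over non-increasing schedules in $[0,1]^K$,*
$$\inf_{(\alpha_k)}\ \sup_{\mathcal P_r}L(\bar{\boldsymbol\beta}_K)\asymp K^{-2r-1}+B^{-2}K^{-2}.$$

*(iii) The rate in (i) is attained by a non-decreasing schedule that depends only on $r$ and $K$. For this schedule,*
$$\sup_{\mathcal P_r}\mathbb E\,L(\boldsymbol\beta_K)\lesssim K^{-2r-1}+B^{-2}K^{-4}+K^{-5}.$$

For $r>3/2$, the schedule starts at order $1/K$ and reaches a constant by the middle of training. Small early steps limit the error deposited while the large eigendirections are being fitted. The proof is in Appendices B and C.

**Corollary 3.3 (Optimality among all orders).** *Let $r>3/2$. Consider all rules for choosing a run, possibly random and possibly depending on the whole problem.*

*(i) For fixed $B$ and runs of length $N$, the optimal value of $\sup_{\mathcal P_r}\mathbb E\,L(\boldsymbol\beta^{\rm run})$ is $\Theta(N^{-4})$.*

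*(ii) For runs of length $BK$ with $h_j\le1/B$ and $K\ge B^2$, it is $\Theta(K^{-2r-1}+B^{-2}K^{-4})$, with constants depending only on $r$.*

*Random reshuffling attains both rates.*

*Proof.* Multiplying the initial error in Theorem 3.1 by $20^{-r}$ puts that problem in $\mathcal P_r$. Take $\bar T=2N$ for (i) and $\bar T=K$ for (ii). The term $K^{-2r-1}$ comes from the scalar problem $\mathbf W_b=1/(2K)$, for which $\prod_j(1-h_j/(2K))\ge1/2$. The upper bounds follow from Theorem 3.2(iii), padding with zero steps if needed. ∎

### 3.3 Generalization error in the proportional regime

So far the batches were designed. We now let them be consecutive blocks of i.i.d. samples, as in [LSR24].

Let $d=\lfloor\gamma n\rfloor$ and $p=d+2$. Let $s_i\in\{\pm1\}$ have mean $d/n$, and let $\mathbf g_i\sim N(0,\mathbf I_d)$, all independent. Set
$$\mathbf x_i=\big(n^{-1/4}s_i,\ \tfrac13,\ \mathbb 1\{s_i=1\}\,\mathbf g_i\big),\qquad \boldsymbol\beta_0-\boldsymbol\beta_*=(0,1,\mathbf 0).\tag{1}$$
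Only the intercept has to be learned. There are two groups, a weak feature indicates the group, and one group carries irrelevant Gaussian features.

**Theorem 3.4.** *For every sufficiently small $\gamma>0$ there are $\bar\alpha,c,C>0$ with the following property. For all large $n$ and every $B\ge2$ dividing $n$, with probability at least $0.99$ over the data (1):*

*(i) For all $\alpha\in[0,1]$ and all $K$, $\ R(\boldsymbol\beta_K^{\rm full})\le C(n^{-2}+e^{-\alpha K/5})$.*

*(ii) For all $1\le K\le c\sqrt n$ and all schedules in $[0,\bar\alpha]^K$, $\ R(\bar{\boldsymbol\beta}_K)\ge c/(nK^2)$. If the schedule is constant and equal to $\alpha$, then also $R(\bar{\boldsymbol\beta}_K)\ge c\alpha^2/n$.*

For fixed $\alpha\in(0,\bar\alpha]$ and $K=\lceil10\alpha^{-1}\log n\rceil$, the two methods matched by linear scaling thus have risks $O(n^{-2})$ and $\Omega(n^{-1})$. By Jensen's inequality, the lower bounds also hold for the expected risk of $\boldsymbol\beta_K$.

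Unlike the bounds in Theorem 3.2, these do not weaken as $B$ grows. They hold for two batches and for batches of size one. The proof is in Appendix D.

## 4 Concluding remarks

The relation $\mathbf Z=\mathbf W+O(\alpha)$ does not imply comparable errors. For smooth targets and fixed $B$, a warm-up improves the worst-case rate from $K^{-2}$ to $K^{-4}$, and no order or bounded schedule improves it further.

The hard problems depend on the horizon. This is unavoidable in finite dimension, where reshuffling eventually converges geometrically on any fixed noiseless problem. The group proportions in (1) are tuned so that full-batch gradient descent deposits almost no error in the weak direction. Theorem 3.4 is therefore a separation on one model, and makes no claim about typical data. We do not treat momentum, negative or unbounded steps, or the boundary case $r=3/2$.

## Appendix A: Proof of Theorem 3.1

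We begin with two elementary facts. For a non-negative sequence $h=(h_1,\dots,h_N)$, put $t_j=h_1+\dots+h_j$, $T=t_N$, and
$$\Phi(h)=\sum_jh_j^2e^{-t_{j-1}}.$$

**Lemma A.1.** *If $T\ge1$, then $\Phi(h)\ge1/(eN)$. If $h$ is also non-increasing, then $\Phi(h)\ge T/(eN)$.*

*Proof.* Let $m$ be the first index with $t_m\ge1$. By Cauchy–Schwarz, $e\Phi\ge\sum_{j\le m}h_j^2\ge t_m^2/m\ge t_m/m$. This is at least $1/N$, and at least $T/N$ for a non-increasing sequence. ∎

**Lemma A.2.** *If $0\preceq\mathbf P_j\preceq\mathbf I$ for all $j$, then*
$$\|(\mathbf I-\mathbf P_m)\cdots(\mathbf I-\mathbf P_1)\mathbf v-\mathbf v\|^2\le\sum_j\mathbf v^\top\mathbf P_j\mathbf v.$$

*Proof.* For $0\preceq\mathbf P\preceq\mathbf I$ we have $\mathbf P^2\preceq\mathbf P$, so
$$\|(\mathbf I-\mathbf P)\boldsymbol\xi-\mathbf v\|^2\le\|\boldsymbol\xi-\mathbf v\|^2-\boldsymbol\xi^\top\mathbf P\boldsymbol\xi+2\mathbf v^\top\mathbf P\boldsymbol\xi\le\|\boldsymbol\xi-\mathbf v\|^2+\mathbf v^\top\mathbf P\mathbf v.$$
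Iterate this inequality. ∎

**Construction.** Choose numbers $\epsilon_b$ with $\sum_b\epsilon_b=0$ and $\frac12\le|\epsilon_b|\le1$. We can use pairs $(1,-1)$, together with one triple $(1,-\frac12,-\frac12)$ if $B$ is odd. Let $s=(128\bar T)^{-1/2}$ and
$$\mathbf A(\epsilon)=\frac1{20}\begin{pmatrix}4&\epsilon&0\\ \epsilon&1&s\epsilon\\0&s\epsilon&2s^2\end{pmatrix}.$$
For $|\epsilon|\le1$ this matrix is positive definite, since the Schur complement at the middle entry is $(1-\epsilon^2/4-\epsilon^2/2)/20>0$. Its absolute row sums give $\|\mathbf A(\epsilon)\|\le1/4$. Set
$$\mathbf W_b=\mathbf A(\epsilon_b)\oplus\mathbf A(\epsilon_b),\qquad\boldsymbol\beta_0-\boldsymbol\beta_*=(\mathbf e_1\oplus\mathbf e_2)/\sqrt2 .$$
Then $\mathbf W=\mathbf A(0)\oplus\mathbf A(0)$ is diagonal, and (i) follows.

For $\boldsymbol\xi=(x,y,z)$, define
$$F(\boldsymbol\xi)=y^2-(1-s^2)x^2-2sxz .$$

**Lemma A.3.** *For $h\in[0,2]$ and $\frac12\le|\epsilon|\le1$, with $u=h/20$,*
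$$F\big((\mathbf I-h\mathbf A(\epsilon))\boldsymbol\xi\big)\ge\big(1-(4+2s^2)u\big)F(\boldsymbol\xi)+\tfrac1{16}u^2s^2z^2 .$$

*Proof.* The new point is $\boldsymbol\xi-u\mathbf g$, where
$$\mathbf g=\big(4x+\epsilon y,\ \ y+\epsilon(x+sz),\ \ s\epsilon y+2s^2z\big).$$
Since $F$ is a quadratic form,
$$F(\boldsymbol\xi-u\mathbf g)=F(\boldsymbol\xi)-u\,\nabla F(\boldsymbol\xi)\cdot\mathbf g+u^2F(\mathbf g).$$

We have $\nabla F=(-2(1-s^2)x-2sz,\ 2y,\ -2sx)$. The coefficient of $\epsilon$ in $\nabla F\cdot\mathbf g$ is
$$-2(1-s^2)xy-2syz+2y(x+sz)-2s^2xy=0 .$$
So the first-order term does not depend on the batch, and it satisfies
$$\nabla F\cdot\mathbf g=(4+2s^2)F-(2+2s^2)y^2-(4-2s^2)(1-s^2)x^2\le(4+2s^2)F-2(x^2+y^2).$$

For the second-order term, $2s|g_1g_3|\le s^2g_1^2+g_3^2$ gives $F(\mathbf g)\ge g_2^2-g_1^2-g_3^2$. Using $s^2\le1/128$,
$$g_2^2\ge\tfrac18s^2z^2-2(x^2+y^2),\qquad g_1^2\le17(x^2+y^2),\qquad g_3^2\le y^2+\tfrac1{16}s^2z^2 .$$
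Hence $F(\mathbf g)\ge\frac1{16}s^2z^2-20(x^2+y^2)$. The total coefficient of $x^2+y^2$ is $2u-20u^2$, which is non-negative because $u\le1/10$. ∎

**Proof of (ii).** Fix a run and let $\mathbf U=(\mathbf I-h_N\mathbf A(\epsilon_{b_N}))\cdots(\mathbf I-h_1\mathbf A(\epsilon_{b_1}))$.

If $T<1$, then $\|\mathbf U-\mathbf I\|\le1/4$. Thus $U_{11}\ge3/4$ and $L(\boldsymbol\beta^{\rm run})\ge U_{11}^2/10\ge1/20$.

Suppose now that $T\ge1$. The vector $\mathbf U^\top\mathbf e_3=(U_{31},U_{32},U_{33})$ is obtained by applying the steps to $\mathbf e_3$ in reverse order. By Lemma A.2, every vector along the way is within squared distance $s^2T/10\le1/4$ of $\mathbf e_3$. Its third coordinate therefore lies in $[\frac12,\frac32]$.

We have $F(\mathbf e_3)=0$, and $1-(4+2s^2)h/20\ge1-h/4\ge e^{-h}$ on $[0,2]$. Iterating Lemma A.3 gives
$$F(\mathbf U^\top\mathbf e_3)\ge c_1s^2\Phi(h),\qquad c_1=1/25600 .$$

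Put $\Delta=(U_{31}^2+U_{32}^2)^{1/2}/s$. The definition of $F$ gives
$$F(\mathbf U^\top\mathbf e_3)\le U_{32}^2+3s|U_{31}|\le s^2(\Delta^2+3\Delta).$$
By Lemma A.1, $\Delta\ge\min\{1,c_1\Phi(h)/4\}\ge c_1/(4eN)$.

The third and sixth coordinates of the final error are $U_{31}/\sqrt2$ and $U_{32}/\sqrt2$, and both have eigenvalue $s^2/10$. Therefore
$$L(\boldsymbol\beta^{\rm run})\ge\frac{s^4\Delta^2}{20}\ge\frac c{N^2\bar T^2}.\qquad∎$$

## Appendix B: Lower bounds for the mean iterate

### B.1 Expansion of one epoch

By restricting to the range of $\mathbf W$, we may assume that $\mathbf W$ is invertible. We use the coordinates $\boldsymbol\rho=\mathbf W^{1/2}(\boldsymbol\beta-\boldsymbol\beta_*)$, in which $L=\|\boldsymbol\rho\|^2$. From now on $t_k=\alpha_1+\dots+\alpha_k$ and $T=t_K$. Define
$$\mathbf H=\frac1{B^2}\sum_b(\mathbf W_b-\mathbf W)^2,\qquad\widetilde{\mathbf H}=\mathbf W^{-1/2}\mathbf H\mathbf W^{-1/2}.$$

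**Lemma B.1.** *Assume either that $\|\mathbf W\|\le1$, with $\delta=1$, or that $\max_b\|\mathbf W_b\|\le1$, with $\delta=1/B$. An epoch with order $\tau$ and step size $\alpha/B$ multiplies $\boldsymbol\rho$ by a matrix $\mathbf I-\alpha\mathbf W\mathbf Q_\tau(\alpha)$, whose mean is*
$$\mathbf M(\alpha)=\mathbf I-\alpha\mathbf W\mathbf Q(\alpha)=e^{-\alpha\mathbf W}-\alpha^2\mathbf W\mathbf E(\alpha).$$
*Here $\mathbf Q$ and $\mathbf E$ are symmetric, and $2\mathbf E(0)=\widetilde{\mathbf H}+\mathbf W/B$. There are absolute constants $\alpha_0\in(0,1/4]$ and $C$ such that, on $[0,\alpha_0]$,*
$$\tfrac12\mathbf I\preceq\mathbf Q\preceq2\mathbf I,\qquad\|\mathbf Q'\|\le C,\qquad\|\mathbf E\|+\|\mathbf E'\|\le C\delta .$$
*Under the second assumption we also have $\|\mathbf Q_\tau-\mathbf Q\|\le C\alpha$.*

Primes denote derivatives in $\alpha$. In the notation of [LSR24], $\mathbf Z(\alpha/B)=\mathbf W^{1/2}\mathbf Q(\alpha)\mathbf W^{1/2}$.

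*Proof.* Let $\mathbf G=\mathbf X\mathbf X^\top/n$, with blocks $\mathbf G_{bc}$ indexed by batches. The matrix $\mathbf O=\mathbf X\mathbf W^{-1/2}/\sqrt n$ has orthonormal columns. Let $\mathbf G_\tau$ keep the block $\mathbf G_{bc}$ if $c$ precedes $b$ in $\tau$, and be zero elsewhere. Expanding the product over the epoch gives
$$\mathbf Q_\tau=\sum_{m\ge0}(-\alpha)^m\,\mathbf O^\top\mathbf G_\tau^m\mathbf O .$$

Each block of $\mathbf G^m$ is a sum of products $\mathbf G_{b_0b_1}\cdots\mathbf G_{b_{m-1}b_m}$. Let $\mathbf G^{[m]}$ keep only the products with $b_0,\dots,b_m$ distinct. This matrix is symmetric, and $\mathbb E\,\mathbf G_\tau^m=\mathbf G^{[m]}/(m+1)!$. Since $\mathbf O^\top\mathbf G^m\mathbf O=\mathbf W^m$, the two formulas for $\mathbf M$ hold with
$$\mathbf Q=\sum_{m\ge0}\frac{(-\alpha)^m}{(m+1)!}\mathbf O^\top\mathbf G^{[m]}\mathbf O,\qquad\mathbf E=\sum_{m\ge1}\frac{(-\alpha)^{m-1}}{(m+1)!}\mathbf O^\top(\mathbf G^m-\mathbf G^{[m]})\mathbf O .$$
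In particular, $\mathbf Q(0)=\mathbf I$ and
$$2\mathbf E(0)=\mathbf W^{-1/2}\Big(B^{-2}\sum_b\mathbf W_b^2\Big)\mathbf W^{-1/2}=\widetilde{\mathbf H}+\mathbf W/B.$$

To bound the series we use a standard decoupling argument. Color the batches independently and uniformly with $0,\dots,m$, and let $\mathbf D_i$ be the coordinate projector onto color $i$. Then
$$\mathbf G^{[m]}=(m+1)^{m+1}\,\mathbb E[\mathbf D_0\mathbf G\mathbf D_1\cdots\mathbf G\mathbf D_m],$$
so $\|\mathbf G^{[m]}\|\le e^{m+1}(m+1)!$. Both series and their derivatives are therefore bounded by an absolute constant on $[0,1/4]$. For a small enough $\alpha_0$, this proves the bounds with $\delta=1$.

Under the second assumption, $\|\mathbf G_{bc}\|\le1/B$. For a fixed $b_0$ or a fixed $b_m$, at most $\binom{m+1}2B^{m-1}$ index tuples contain a repetition. The block Schur test gives $\|\mathbf G^m-\mathbf G^{[m]}\|\le\binom{m+1}2/B$ and $\|\mathbf G_\tau\|\le1$. The remaining claims follow. ∎

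We write $\mathbf M_k,\mathbf Q_k,\mathbf E_k$ for the values at $\alpha_k$, and put
$$\mathbf Z_k=\mathbf W^{1/2}\mathbf Q_k\mathbf W^{1/2},\qquad\mathbf P_{k,l}=\mathbf M_k\cdots\mathbf M_{l+1}.$$
Note that $\mathbf M_k=\mathbf W^{1/2}(\mathbf I-\alpha_k\mathbf Z_k)\mathbf W^{-1/2}$, and that $0\preceq\alpha_k\mathbf Z_k\preceq\mathbf I$ when $\alpha_k\le\alpha_0$.

### B.2 Error deposited in a weak direction

**Lemma B.2.** *For $\theta,\kappa\in(0,1]$ there is $\bar\alpha\in(0,\alpha_0]$ such that the following holds in the setting of Lemma B.1. Let $\mathbf v_0,\mathbf v_1,\dots$ be an orthonormal eigenbasis of $\mathbf W$, with eigenvalues $\lambda_1\le\frac12$ and $\lambda_i\ge\lambda_1+\frac14$ for $i\ge2$. Write $\boldsymbol\rho_0=a_0\mathbf v_0+a_1\mathbf v_1+\mathbf w'$ with $\mathbf w'\perp\mathbf v_0,\mathbf v_1$. Suppose that*
$$\|\mathbf w'\|\le\theta a_1,\qquad\mathbf v_0^\top\widetilde{\mathbf H}\mathbf v_1-\theta\|\widetilde{\mathbf H}\|\ge\kappa\delta .$$
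*Then every schedule in $[0,\bar\alpha]^K$ with $\lambda_0T\le1/8$ satisfies*
$$\|\bar{\boldsymbol\rho}_K\|\ge\tfrac18\kappa\delta\lambda_0a_1\Phi(\alpha)-\tfrac32|a_0|\qquad\text{and}\qquad\|\bar{\boldsymbol\rho}_K\|\ge e^{-4T}\|\boldsymbol\rho_0\| .$$

*Proof.* The second bound follows from $\|\mathbf I-\mathbf M_k\|\le2\alpha_k\le\frac12$.

For the first, let $\mathbf w_0=a_1\mathbf v_1+\mathbf w'$, and let $\mathbf w_k$ be the projection of $\mathbf M_k\mathbf w_{k-1}$ onto $\mathbf v_0^\perp$. Write $\mathbf w_k=\omega_k\mathbf v_1+\mathbf w_k'$ with $\mathbf w_k'\perp\mathbf v_1$. If $\|\mathbf w'_{k-1}\|\le\theta\omega_{k-1}$, then Lemma B.1 gives
$$\omega_k\ge(e^{-\alpha_k\lambda_1}-C\alpha_k^2)\,\omega_{k-1},\qquad\|\mathbf w_k'\|\le(\theta e^{-\alpha_k(\lambda_1+1/4)}+C\alpha_k^2)\,\omega_{k-1}.$$
If $\bar\alpha$ is at most a small multiple of $\theta$, induction yields $\|\mathbf w_k'\|\le\theta\omega_k$ and $\omega_k\ge e^{-t_k}a_1$ for all $k$. If $\bar\alpha$ is also at most a small multiple of $\kappa$, then
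$$-\mathbf v_0^\top\mathbf M_k\mathbf w_{k-1}=\alpha_k^2\lambda_0\,\mathbf v_0^\top\mathbf E_k\mathbf w_{k-1}\ge\alpha_k^2\lambda_0\delta\big(\tfrac\kappa2-C\alpha_k\big)\omega_{k-1}\ge\tfrac14\kappa\delta\lambda_0a_1\,\alpha_k^2e^{-t_{k-1}} .$$

Splitting off the $\mathbf v_0$ component at each epoch gives the identity
$$\mathbf v_0^\top\bar{\boldsymbol\rho}_K=\zeta_0a_0+\sum_{k=1}^K\zeta_k\,\mathbf v_0^\top\mathbf M_k\mathbf w_{k-1},\qquad\zeta_k=\mathbf v_0^\top\mathbf P_{K,k}\mathbf v_0 .$$
Because $\mathbf v_0$ is an eigenvector of $\mathbf W$, $\zeta_k$ is unchanged if each $\mathbf M_j$ is replaced by $\mathbf I-\alpha_j\mathbf Z_j$. Lemma A.2 then gives $|\zeta_k-1|^2\le2\lambda_0T\le\frac14$. Thus $\zeta_k\in[\frac12,\frac32]$, and the first bound follows. ∎

### B.3 The lower bounds in Theorem 3.2

The scalar problem $\mathbf W_b=1/(2K)$ gives the term $K^{-2r-1}$, as in Corollary 3.3.

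For the other term, let $\bar\alpha$ be given by Lemma B.2 with $\theta=\kappa=1/256$. It suffices to treat schedules in $[0,\bar\alpha]^K$. Indeed, multiplying every $\mathbf W_b$ by $\bar\alpha$ has the same effect on the iterates as multiplying the schedule by $\bar\alpha$. It changes $L$ and the source condition only by constant factors.

Take $\epsilon_b$ as in Appendix A, and set $s=\max\{T,1\}^{-1/2}$ and
$$\mathbf W_b=\frac18\begin{pmatrix}1+\epsilon_b/2&s\epsilon_b/2\\ s\epsilon_b/2&s^2\end{pmatrix},\qquad\boldsymbol\beta_0-\boldsymbol\beta_*=8^{-r}\mathbf e_1 .$$
This problem lies in $\mathcal P_r$, and $\mathbf W=\frac18\operatorname{diag}(1,s^2)$. Direct computation gives
$$\widetilde H_{12}=\frac1{32B^2}\sum_b\epsilon_b^2\ge\frac1{128B}.$$
Also $\mathbf H\preceq B^{-2}\sum_b\mathbf W_b^2\preceq\mathbf W/B$, so $\|\widetilde{\mathbf H}\|\le1/B$. Lemma B.2 therefore applies with $\delta=1/B$, $\mathbf v_0=\mathbf e_2$, $\mathbf v_1=\mathbf e_1$ and $a_0=0$.

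If $T<1$, it gives $L(\bar{\boldsymbol\beta}_K)\gtrsim1$. If $T\ge1$, it gives $L(\bar{\boldsymbol\beta}_K)\gtrsim\Phi(\alpha)^2/(BT)^2$. By Lemma A.1 and $T\le K$, this is $\gtrsim B^{-2}K^{-4}$ for every schedule, and $\gtrsim B^{-2}K^{-2}$ for non-increasing schedules. ∎

## Appendix C: Upper bounds in Theorem 3.2

Fix a problem in $\mathcal P_r$ and a non-decreasing schedule in $[0,\bar\alpha]^K$. Here $\bar\alpha\le\alpha_0$ is a small constant, depending only on $r$, that is chosen in Step 3. The constants in Steps 1–3 depend on $r$ but not on $\bar\alpha$. Put $\nu=r+\frac12$, $\bar t_k=1+t_k$, and
$$S_1=\sum_{l\le K}\alpha_l^2\,\bar t_{l-1}^{-\nu},\qquad S_2=\sum_{l\le K}\alpha_l^4\,\bar t_{l-1}^{-2\nu}.$$

**Step 1: Smoothing.** We claim that
$$\|\mathbf P_{k,l}\|\le C,\qquad\|\mathbf P_{k,l}\mathbf W\|\le\frac C{1+t_k-t_l}.\tag{2}$$
Let $\boldsymbol\xi_j=(\mathbf I-\alpha_j\mathbf Z_j)\boldsymbol\xi_{j-1}$ and $q_j=\boldsymbol\xi_{j-1}^\top\mathbf Z_j\boldsymbol\xi_{j-1}$ for $l<j\le k$. We have $\boldsymbol\xi_j^\top\mathbf Z_j\boldsymbol\xi_j\le q_j$, and Lemma B.1 gives $\mathbf Z_{j+1}\preceq(1+C|\alpha_{j+1}-\alpha_j|)\mathbf Z_j$. The schedule has total variation at most one. Hence $\|\boldsymbol\xi_k\|_{\mathbf W}^2\le Cq_j$ for every such $j$. Taking $j=l+1$ proves the first bound.

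Next, $\alpha_jq_j\le\|\boldsymbol\xi_{j-1}\|^2-\|\boldsymbol\xi_j\|^2$. Summing over $j$ and using $\|\boldsymbol\xi_k\|_{\mathbf W}\le\|\boldsymbol\xi_l\|$ gives
$$\big\|\mathbf W^{1/2}(\mathbf I-\alpha_k\mathbf Z_k)\cdots(\mathbf I-\alpha_{l+1}\mathbf Z_{l+1})\big\|^2\le\frac C{1+t_k-t_l}.$$
The same argument applies to the reversed product, so this bound also holds with $\mathbf W^{1/2}$ on the right. The matrix $\mathbf P_{k,l}\mathbf W$ is this product with $\mathbf W^{1/2}$ on both sides. Splitting the product at the index whose time is closest to $(t_k+t_l)/2$ proves (2).

**Step 2: The mean iterate.** Let $\mathbf f_k=e^{-t_k\mathbf W}\boldsymbol\rho_0$. Since $\boldsymbol\rho_0=\mathbf W^\nu\mathbf v$,
$$\|\mathbf f_k\|\le C\bar t_k^{-\nu},\qquad\|\mathbf f_k-\mathbf f_{k-1}\|\le C\alpha_k\bar t_k^{-\nu-1}.$$
Lemma B.1 gives
$$\bar{\boldsymbol\rho}_k-\mathbf f_k=-\sum_{l\le k}\alpha_l^2\,\mathbf P_{k,l}\mathbf W\mathbf E_l\mathbf f_{l-1}.$$
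Call $l$ *early* if $\bar t_l\le\bar t_k/2$, and *late* otherwise. By (2), the early terms contribute at most $CS_1/(B\bar t_k)$.

A late term equals $(\mathbf P_{k,l}-\mathbf P_{k,l-1})\mathbf c_l$, where $\mathbf c_l=\alpha_l\mathbf Q_l^{-1}\mathbf E_l\mathbf f_{l-1}$. The map $\alpha\mapsto\alpha\mathbf Q^{-1}\mathbf E$ is bounded and Lipschitz, and $\bar t_{l-1}\ge\bar t_k/4$ for late $l$. Over the late indices, both the maximum norm and the total variation of $\mathbf c_l$ are therefore at most $C\bar t_k^{-\nu}$. Summation by parts and (2) yield
$$\|\bar{\boldsymbol\rho}_k\|\le C\Big(\bar t_k^{-\nu}+\frac{S_1}{B\bar t_k}\Big).\tag{3}$$

**Step 3: The random iterate.** We have
$$\boldsymbol\rho_k-\bar{\boldsymbol\rho}_k=-\sum_{l\le k}\alpha_l\mathbf P_{k,l}\mathbf W(\mathbf Q_{\tau_l}-\mathbf Q_l)\boldsymbol\rho_{l-1},$$
which is a sum of martingale differences. Thus $m_k=\mathbb E\|\boldsymbol\rho_k\|^2$ satisfies
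$$m_k\le\|\bar{\boldsymbol\rho}_k\|^2+C_1\sum_{l\le k}\frac{\alpha_l^4\,m_{l-1}}{(1+t_k-t_l)^2}.\tag{4}$$
Put $\Gamma=S_1^2/B^2+16C_1S_2$ and $g_k=\bar t_k^{-2\nu}+\Gamma\bar t_k^{-2}$. By (3), $\|\bar{\boldsymbol\rho}_k\|^2\le C_2g_k$ for all $k\ge0$.

Comparison with an integral shows that $\sum_{l\le k}\alpha_l(1+t_k-t_l)^{-2}$ and $\sum_l\alpha_l\bar t_{l-1}^{-2}$ are both at most $4$. Substitute $g_{l-1}$ for $m_{l-1}$ in the last term of (4). The late indices contribute at most $C\bar\alpha^3g_k$. The early indices contribute at most
$$4C_1\bar t_k^{-2}(S_2+4\bar\alpha^3\Gamma)\le\big(\tfrac14+16C_1\bar\alpha^3\big)g_k .$$
Choose $\bar\alpha$ so that the total is at most $g_k/2$. Induction then gives
$$m_k\le2C_2g_k.\tag{5}$$

**Step 4: The schedules.** The constant schedule $\alpha_k=\bar\alpha$ has $S_1\le C$, because $\nu>1$. With (3), this proves the upper bound in (ii).

For (i) and (iii), define recursively
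$$\alpha_k=\min\{\bar\alpha,\ a\,\bar t_{k-1}^{\nu/2}\},\qquad a=\frac{2^{1+\nu/2}}K\int_0^K(1+t)^{-\nu/2}\,dt .$$
This schedule is non-decreasing. Each epoch with $\alpha_k<\bar\alpha$ satisfies
$$a=\alpha_k\bar t_{k-1}^{-\nu/2}\le2^{\nu/2}\int_{t_{k-1}}^{t_k}(1+t)^{-\nu/2}\,dt,$$
so there are at most $K/2$ such epochs. Hence $t_K\ge\bar\alpha K/2$. The definition also gives $S_1\le Ka^2$ and $S_2\le Ka^4$.

If $r>3/2$, then $a\le C/K$. If $r<3/2$, then $a\le CK^{-\nu/2}$. Substituting into (3) and (5) proves the upper bounds in (i) and (iii). ∎

## Appendix D: Proof of Theorem 3.4

Index the coordinates by $0,1,\dots,d+1$. Put $\mu=n^{-1/2}$, $q=\mathbb P(s_i=1)=(1+d/n)/2$, and $\Lambda=\operatorname{diag}(\mu,\frac19,q\mathbf I_d)$. For a matrix $\mathbf A$, write $\widehat{\mathbf A}=\Lambda^{-1/2}\mathbf A\Lambda^{-1/2}$. Then $\|\widehat\Sigma-\mathbf I\|=d/n$, and the vectors $\Lambda^{-1/2}\mathbf x_i$ are sub-Gaussian with an absolute constant. In Steps 1–4, all constants are absolute, and $n$ is large in terms of $\gamma$.

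**Step 1: Norm bounds.** We use the following consequence of [Ver12, Theorem 5.39 and Remark 5.40]. For $m$ i.i.d. vectors in $\mathbb R^p$ with bounded sub-Gaussian norm, the sample second moment matrix is within $C\max\{\sqrt{p/m},p/m\}$ of its mean in operator norm, with probability at least $1-2e^{-cp}$. By a union bound, with probability $1-o(1)$,
$$\|\widehat{\mathbf W}-\mathbf I\|\le C\sqrt\gamma,\qquad\max_b\|\widehat{\mathbf W}_b-\mathbf I\|\le C\max\{\sqrt{\gamma B},\gamma B\}.\tag{6}$$
For small $\gamma$, this gives $\|\mathbf W\|\le1$ and $\frac12L\le R\le2L$.

It also gives $\|\widehat{\mathbf H}\|\le C\gamma$. To see this, start from $\widehat{\mathbf H}\preceq B^{-2}\sum_b(\widehat{\mathbf W}_b-\widehat{\mathbf W})^2$. If $\gamma B\le1$, apply (6) to each term. If $\gamma B>1$, use
$$B^{-2}\sum_b(\widehat{\mathbf W}_b-\widehat{\mathbf W})^2\preceq B^{-2}\sum_b\widehat{\mathbf W}_b^2\preceq B^{-1}\max_b\|\widehat{\mathbf W}_b\|\,\widehat{\mathbf W}.$$

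**Step 2: The coupling entry.** Let $\boldsymbol\phi_i$ and $\boldsymbol\psi_i$ be the centered versions of $s_i\mathbf x_i$ and $\mathbf x_i$. Write $i\sim j$ if samples $i$ and $j$ lie in the same batch. Then
$$\widehat H_{01}=\frac1{n^2}\sum_{i,j}\Big(\mathbb 1\{i\sim j\}-\frac1B\Big)\langle\boldsymbol\phi_i,\boldsymbol\psi_j\rangle .$$
The inner products with $i=j$ are independent, with mean $qd+O(1)$ and second moment $O(n^2)$. Those with $i\ne j$ have mean zero and second moment $O(n)$, and are uncorrelated for different unordered pairs $\{i,j\}$. Thus $\widehat H_{01}$ has mean $(1-1/B)qd/n+O(1/n)$ and variance $O(1/n)$. In particular, $\widehat H_{01}\ge\gamma/5$ with probability $1-o(1)$.

**Step 3: The eigenvectors.** By (6), $(1-C\sqrt\gamma)\Lambda\preceq\mathbf W\preceq(1+C\sqrt\gamma)\Lambda$. The eigenvalues of $\mathbf W$ are therefore
$$\lambda_0=\mu(1+O(\sqrt\gamma)),\qquad\lambda_1=\tfrac19+O(\sqrt\gamma),\qquad\lambda_i=\tfrac12+O(\sqrt\gamma)\quad(i\ge2).$$
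Since $\|\mathbf W-\Lambda\|=O(\sqrt\gamma)$ and $\frac19$ is an isolated eigenvalue of $\Lambda$, we can take $\mathbf v_1=\mathbf e_1+O(\sqrt\gamma)$.

Let $\mathbf J=\Lambda^{1/2}\mathbf W^{-1/2}$. Then $\widetilde{\mathbf H}=\mathbf J^\top\widehat{\mathbf H}\mathbf J$, $\|\mathbf J\|\le2$, and $\mathbf J\mathbf v_1=\mathbf e_1+O(\sqrt\gamma)$.

The vector $\mathbf u=\mathbf J\mathbf v_0$ satisfies $\mathbf u^\top\widehat{\mathbf W}\mathbf u=1$ and $\widehat{\mathbf W}\mathbf u=\lambda_0\Lambda^{-1}\mathbf u$. The component of $\widehat{\mathbf W}\mathbf u$ orthogonal to $\mathbf e_0$ therefore has norm $O(\mu)$. After choosing the sign of $\mathbf v_0$, we obtain
$$\mathbf u=\chi\,\widehat{\mathbf W}^{-1}\mathbf e_0+O(\mu),\qquad\chi=1+O(\sqrt\gamma).\tag{7}$$
Hence $\mathbf u=\mathbf e_0+O(\sqrt\gamma)$. Combining this with Steps 1 and 2 gives
$$\mathbf v_0^\top\widetilde{\mathbf H}\mathbf v_1\ge\gamma/5-C\gamma^{3/2},\qquad\|\widetilde{\mathbf H}\|\le C\gamma .$$
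Finally, $\boldsymbol\rho_0=\mathbf W^{1/2}\mathbf e_1=\frac13\mathbf v_1+O(\sqrt\gamma)$. Choose a small absolute $\theta$, and then take $\gamma$ small enough. The hypotheses of Lemma B.2 hold with $\delta=1$, $\kappa=\gamma/10$ and $a_1\ge1/4$.

**Step 4: The initial error in the weak direction.** We have $a_0=\mathbf v_0^\top\mathbf W^{1/2}\mathbf e_1=3\lambda_0u_1$. By (7),
$$|a_0|\le C\mu\big(|(\widehat{\mathbf W}^{-1})_{01}|+\mu\big).$$
Let $\Pi$ be the orthogonal projector onto the span of the last $d$ columns of $\mathbf X$. The leading $2\times2$ block of $\widehat{\mathbf W}^{-1}$ is the inverse of the Schur complement
$$\tfrac1n[\mathbf s,\mathbf 1]^\top(\mathbf I-\Pi)[\mathbf s,\mathbf 1].$$
By (6), this matrix is $\mathbf I+O(\sqrt\gamma)$. Its off-diagonal entry is $\frac1n\big(\sum_is_i-\mathbf 1_+^\top\Pi\mathbf 1_+\big)$, where $\mathbf 1_+$ is the indicator of the $n_+$ samples with $s_i=1$.

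We have $n_+>d$ with probability $1-o(1)$. Given such a vector $\mathbf s$, the range of $\Pi$ is a uniformly random $d$-dimensional subspace of $\mathbb R^{n_+}$. Thus $\mathbf 1_+^\top\Pi\mathbf 1_+/n_+$ has the $\mathrm{Beta}(\frac d2,\frac{n_+-d}2)$ distribution, and $\mathbf 1_+^\top\Pi\mathbf 1_+$ has mean $d$ and variance at most $2d$. The sum $\sum_is_i$ also has mean $d$, and its variance is at most $n$.

By Chebyshev's inequality, the off-diagonal entry is $O(n^{-1/2})$ with probability at least $0.995$. Therefore, with probability at least $0.99$, all of the preceding events hold and
$$|a_0|\le C/n .$$

**Step 5: Conclusion.** Constants may now depend on $\gamma$. All eigenvalues other than $\lambda_0$ lie in $[\frac1{10},1]$. Hence $L(\boldsymbol\beta_K^{\rm full})\le a_0^2+e^{-\alpha K/5}$, which proves (i).

For (ii), let $\bar\alpha$ be given by Lemma B.2. If $K\le c\sqrt n$ with $c$ small, then $\lambda_0T\le1/8$. If $T<1$, the second bound in Lemma B.2 shows that $R(\bar{\boldsymbol\beta}_K)$ is at least a constant. If $T\ge1$, the first bound gives
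$$\|\bar{\boldsymbol\rho}_K\|\ge c'n^{-1/2}\Phi(\alpha)-C/n .$$
By Lemma A.1, $\Phi(\alpha)\ge1/(eK)$. After decreasing $c$, the subtracted term is at most half of the first, so $R(\bar{\boldsymbol\beta}_K)\gtrsim\Phi(\alpha)^2/n$. Both claims now follow from Lemma A.1, since $T/K=\alpha$ for a constant schedule. ∎
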